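# Horizon-Uniform Error Bounds for the Mean-Value Discretization of Markov Renewal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the endpoint mean-value rule for finite-state Markov renewal equations on the whole half-line. Kordalis and Trevezas proved convergence of this rule on a fixed interval, with a constant that diverges with the horizon and with second order under smoothness of the kernel and the solution. We assume that each recurrent class contains a transition whose sojourn law has an absolutely continuous component. For transition probabilities and first-entrance distributions, the constant can then be chosen independently of the horizon. Moreover, the error over the entire grid is bounded by a multiple of the product of two moduli of continuity of the kernel. No moment, tail-regularity or irreducibility condition is needed. The uniform error is $\mathcal O(h^2)$ for densities of bounded variation, and $\mathcal O(h^{2\alpha})$ for Gamma or Weibull laws with smallest shape parameter $\alpha<1$. Both exponents are attained. The results extend to forcing terms of bounded variation that satisfy a tail condition. A counterexample shows that boundedness of the solution cannot replace this condition.

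## 1. Introduction

The transient behaviour of a semi-Markov model is described by Markov renewal equations $K=L+Q\star K$, where $Q$ is the semi-Markov kernel and $L$ depends on the quantity of interest (Pyke, 1961; Limnios and Oprişan, 2001). These equations are usually solved on a grid, and fast convolutional inversion makes very long grids affordable. It is therefore natural to ask whether the step must be reduced as the horizon increases. The difficulty comes from recurrence: the renewal measure has infinite mass, so local errors are not damped.

Direct quadrature of Stieltjes renewal equations was developed by Xie (1989) and Boehme et al. (1991), and its error was studied by Xie et al. (2003) and Tortorella (2005). For semi-Markov models, Mercier (2008) constructed discrete-time upper and lower bounds, while Wu et al. (2021) estimated the error made by passing to a semi-Markov chain.

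The closest result is Theorem 4.1 of Kordalis and Trevezas (2026). For a continuous solution, it bounds the error of the mean-value rule on $[0,T]$ by $C_T\,\omega_K(h;T)$, where $\omega_K$ is the modulus of continuity of $K$. It gives order two on $[0,T]$ when $Q$ has $C^1$ densities and $K$ is of class $C^2$. The proof uses an exponential weight, and the resulting constant tends to infinity with $T$ however the weight is chosen.

Estimates on the half-line are known in other settings. Eggermont (1989) treated Galerkin methods for monotone Abel–Volterra equations. Eggermont and Lubich (1991) treated operational quadrature, using an $L^2$ stability inherited from the continuous equation. Sangüesa (2010) approximated solutions of defective renewal equations, whose renewal measure is finite. Kartashov (1980) proved a renewal theorem that is uniform over classes of laws with absolutely continuous components and uniformly integrable tails. We know of no horizon-uniform rate for the mean-value rule with a general recurrent kernel. Table 1 places the present results among these works.

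| Work | Setting | What is obtained here |
|---|---|---|
| Xie et al. (2003); Tortorella (2005) | Error analysis of Stieltjes quadrature for scalar renewal equations | Matrix equations, with rates valid on the entire grid |
| Mercier (2008); Wu et al. (2021) | Approximation by discrete-time semi-Markov models | A horizon-uniform first-order bound for the chain approximation when the densities are bounded |
| Eggermont and Lubich (1991); Sangüesa (2010) | Half-line approximation by other methods, for $L^2$-stable or defective equations | Recurrent and reducible kernels with arbitrary tails |
| Kordalis and Trevezas (2026) | Mean-value rule on a fixed horizon; order two for $C^1$ densities and a $C^2$ solution | A constant independent of the horizon; order two for derivatives of bounded variation; sharp rates for unbounded densities |

*Table 1. Related work. The last column assumes conditions (A1)–(A3) of Section 4.*

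The argument has three parts. The consistency error is first written as a bilinear form in $dQ$ and $dK$. The resolvent is then split into a finite measure and a smoothed remainder, following Stone (1966). What remains is a convolution of the exact and the discretized renewal measures, and the main step is to bound it without moment assumptions. This is done through a level-set inequality for the Laplace transform of a nonnegative random variable.

Section 2 describes the rule and its local error. Section 3 contains the estimates for renewal measures. Section 4 states the main result, Theorem 4.2, and its consequences. Section 5 examines the rates and hypotheses through examples, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Matrix Stieltjes convolution and the mean-value rule

Let $E=\{1,\ldots,s\}$. The norm $\|A\|$ of a matrix is its largest absolute row sum. For a matrix measure $\mu$, let $|\mu|$ be its entrywise variation and let $\|\mu\|_V=\|\,|\mu|(\mathbb R)\|$. Convolution is denoted by $*$, and $\mu^{(n)}$ is the $n$-fold power. Functions on $[0,\infty)$ are extended by zero in convolutions. The letter $C$ denotes finite constants that never depend on the step, the grid index or the horizon.

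The entries of $Q$ are nondecreasing and right-continuous, with $Q(0)=0$. The matrix $p=Q(\infty)$ has row sums at most one, so restricted kernels are included. Put

$$
q=dQ,\qquad H_i=\sum_jQ_{ij},\qquad \psi=\sum_{n\ge0}q^{(n)}.
$$

For a locally bounded Borel function $L:[0,\infty)\to\mathbb R^{s\times d}$, the equation

$$
K(t)=L(t)+[Q\star K](t),\qquad [Q\star K](t)=\int_{(0,t]}q(dx)\,K(t-x), \tag{1}
$$

has the unique locally bounded solution $K=\psi*L$. For $0<T\le\infty$, define

$$
\omega_K(h;T)=\sup\{\|K(t)-K(t')\|:\ 0\le t,t'\le T,\ |t-t'|\le h\}.
$$

### 2.1. The discrete equation

Let $t_m=mh$, $\mathcal I_\ell=(t_{\ell-1},t_\ell]$ and $\Delta Q(\ell)=q(\mathcal I_\ell)$. The mean-value rule is

$$
K_h(m)=L(t_m)+\sum_{\ell=1}^m\Delta Q(\ell)\,\frac{K_h(m-\ell)+K_h(m-\ell+1)}2,\qquad m\ge0. \tag{2}
$$

This is equation (31) of Kordalis and Trevezas (2026), written coefficientwise. It is uniquely solvable for every $h>0$, because $\|\Delta Q(1)/2\|\le1/2$.

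Sequences are identified with measures on the grid. For a finite measure $\mu$ on $(0,\infty)$, set

$$
\mu_h=\sum_{\ell\ge1}\mu(\mathcal I_\ell)\,\frac{\delta_{t_{\ell-1}}+\delta_{t_\ell}}2, \tag{3}
$$

and let $\psi_h=\sum_{n\ge0}q_h^{(n)}$. The kernel $q_h$ replaces each sojourn time $X$ by a variable $X^h$, equal to either endpoint of the cell containing $X$ with probability $1/2$.

Define $e_h(m)=K(t_m)-K_h(m)$ and

$$
\tau_h(m)=\sum_{\ell=1}^m\int_{\mathcal I_\ell}q(dx)\Big[K(t_m-x)-\frac{K(t_{m-\ell})+K(t_{m-\ell+1})}2\Big].
$$

Since $e_h(0)=0$, subtracting (2) from (1) gives $e_h=\tau_h+q_h*e_h$. Hence

$$
e_h=\psi_h*\tau_h,\qquad \|\tau_h(m)\|\le\omega_K(h;T)\quad(t_m\le T). \tag{4}
$$

The first estimate is a matrix form of the truncated-mean bound for renewal functions (Erickson, 1973). Let

$$
\gamma(T)=\Big(\min_{i\in E}\frac1T\int_0^T(1-H_i(x))\,dx\Big)^{-1}.
$$

This function is finite and nondecreasing, and it grows at most linearly.

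**Proposition 2.1.** *For all $h>0$, $t\ge0$ and $0<T<\infty$,*

$$
\|\psi([t,t+T])\|\le2\gamma(T),\qquad \|\psi_h([t,t+T])\|\le4\gamma(T). \tag{5}
$$

*Consequently,*

$$
\max_{t_m\le T}\|e_h(m)\|\le4\gamma(T)\,\omega_K(h;T). \tag{6}
$$

### 2.2. The consistency error

For a finite matrix measure $\mu$ on $(0,\infty)$, regarded as a measure on $\mathbb R$, define

$$
\kappa_\mu(h)=\sup_{x\in\mathbb R}\big\|\,|\mu|((x,x+h])\big\|,\qquad
v_\mu(h)=\sup_{0\le y\le h}\|\delta_y*\mu-\mu\|_V .
$$

When $\mu$ has a density, $v_\mu$ is the $L^1$ modulus of continuity of that density. For any finite matrix measure $\rho$ on $[0,\infty)$,

$$
\kappa_\mu\le v_\mu\le2\|\mu\|_V,\qquad \kappa_{\rho*\mu}\le\|\rho\|_V\kappa_\mu,\qquad v_{\rho*\mu}\le\|\rho\|_Vv_\mu . \tag{7}
$$

The first inequality follows from $|\mu|((x,x+h])=(|\mu|-\delta_h*|\mu|)((-\infty,x+h])$, and the others are immediate. If $\mu\ne0$, covering a bounded interval of positive variation by cells shows that $h\le C\kappa_\mu(h)$ for $h\le1$.

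For a locally finite $\mathbb R^{s\times d}$-valued measure $\nu$, put

$$
\mathcal T_h\nu(m)=\sum_{\ell=1}^m\int_{\mathcal I_\ell\times\mathcal I_{m+1-\ell}}\Big(\mathbf 1_{\{x+y\le t_m\}}-\frac12\Big)\,q(dx)\,\nu(dy). \tag{8}
$$

If $K(t)=\mu_K([0,t])$ for a measure $\mu_K$, the bracket in the definition of $\tau_h$ equals the integral in $y$ in (8). Thus $\tau_h=\mathcal T_h\mu_K$. An atom of $\nu$ at zero does not contribute to (8).

**Proposition 2.2.** *The following hold with constants depending only on $s$ and $d$.*

*(a) For every finite measure $\nu$ on $(0,\infty)$, with all moduli evaluated at $h$,*

$$
\sup_m\|\mathcal T_h\nu(m)\|\le C(v_q\kappa_\nu+\kappa_qv_\nu),\qquad
\sum_m\|\mathcal T_h\nu(m)\|\le C(v_q\|\nu\|_V+v_\nu). \tag{9}
$$

*(b) There are matrix functions $D_0,D_1$ on $(0,\infty)$, depending on $Q$ and $h$, such that*

$$
\mathcal T_h(u\,dx)(m)=(D_0*u+D_1*u')(t_m) \tag{10}
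$$

*for every $u\in C^1(\mathbb R)$ vanishing on $(-\infty,0]$. They satisfy $\int\|D_0\|\le Chv_q(h)$ and $\int\|D_1\|\le Ch^2$. Their $(i,j)$ entries vanish whenever $p_{ij}=0$.*

Both propositions are proved in Appendix A.

## 3. Products of renewal measures

Let $Y$ be a finite nonnegative random variable that is not almost surely zero. For $z=\sigma+\mathrm i\theta$ with $\sigma>0$, write

$$
\Phi(z)=\mathbb E(1-e^{-zY}),\qquad M(z)=\mathbb E|1-e^{-zY}|.
$$

The renewal measure of $Y$ has Laplace transform $1/\Phi$. Also, $|\Phi(z)|\ge\operatorname{Re}\Phi(z)\ge\Phi(\sigma)=M(\sigma)$.

There are $c>0$ and $\theta_0\in(0,1]$ such that

$$
M(z)\ge c|z|\quad\text{on}\quad\Omega=\{\sigma+\mathrm i\theta:\ 0<\sigma\le\theta_0,\ |\theta|\le\theta_0\}. \tag{11}
$$

Indeed, $|1-e^{-w}|\ge|w|/4$ for $|w|\le1$. Choose $x_0\ge1$ with $\mathbb E[Y;Y\le x_0]>0$, and take $\theta_0=1/(2x_0)$ and $c=\mathbb E[Y;Y\le x_0]/4$.

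When $\mathbb EY<\infty$, both $M(z)$ and $|\Phi(z)|$ are comparable to $|z|$ near zero. In general, cancellation in the imaginary part prevents a direct comparison of $M$ with $|\Phi|$. The second inequality below is an integrated substitute.

**Proposition 3.1.** *If (11) holds, then for $0<\sigma\le\theta_0$,*

$$
\int_{\mathbb R}\frac{\Phi(\sigma)\,d\theta}{(1+\theta^2)|\Phi(\sigma+\mathrm i\theta)|^2}\le\frac{\pi}{c\theta_0},\qquad
\int_{-\theta_0}^{\theta_0}\frac{\Phi(\sigma)M(\sigma+\mathrm i\theta)}{|\Phi(\sigma+\mathrm i\theta)|^3}\,d\theta\le\frac{864\pi}{c}. \tag{12}
$$

These inequalities control the convolution of two renewal measures. A hat denotes the Laplace transform.

**Proposition 3.2.** *Suppose that the law of $Y$ has a nonzero absolutely continuous part, and fix $c,\theta_0$ as in (11). Let $Y_h\ge0$ satisfy $\mathbb E|Y-Y_h|\le c_0h$, with $c_0>0$. Let $U$ and $U_h$ be the renewal measures of $Y$ and $Y_h$. Let $\chi$ be a bounded continuous function on $\mathbb R$ that vanishes on $(-\infty,0]$ and satisfies*

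$$
|\widehat\chi(z)|\le CM(z)\ \ \text{on }\Omega,\qquad
|\widehat\chi(z)|+\frac{\sigma|\partial_z\widehat\chi(z)|}{\Phi(\sigma)}\le\frac C{1+\theta^2}\ \ \text{for }0<\sigma\le\theta_0,\ \theta\in\mathbb R. \tag{13}
$$

*Then $U_h*U*\chi$ is bounded on $[0,\infty)$, uniformly for $0<h\le c/(2c_0)$.*

The proofs are in Appendix B.

## 4. Semi-Markov equations and functionals

A *recurrent class* is a set of states on which the restriction of $p$ is stochastic and irreducible. States outside such classes are *transient*. A state $j$ is *accessible* from $a$ if $(p^n)_{aj}>0$ for some $n\ge0$. We use three conditions.

**(A1)** Each recurrent class contains states $i,j$ such that $q_{ij}$ has a nonzero absolutely continuous part.

**(A2)** The function $L$ is right-continuous and has finite total variation on $[0,\infty)$.

**(A3)** For each recurrent state $i$, there is a bounded Borel function $f_i$ such that the $i$th row of $L$ satisfies

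$$
\int_0^\infty\Big\|L_i(t)-\int_{(t,\infty)}f_i(x)\,dH_i(x)\Big\|\,dt<\infty .
$$

If the recurrent states have finite mean sojourn times, (A3) says exactly that the corresponding rows of $L$ are integrable. In general it also admits the survival functions $1-H_i$, whatever their tails.

### 4.1. The uniform error bound

Under (A2), write $L(t)=\mu_L([0,t])$, where $\mu_L=L(0)\delta_0+\lambda$ and $\lambda$ is a finite measure on $(0,\infty)$. Then $K(t)=\mu_K([0,t])$ with $\mu_K=\psi*\mu_L$. Regeneration at a fixed state transfers Proposition 3.2 to the matrix setting.

**Proposition 4.1.** *Assume (A1)–(A3) and $d=1$. Let $\varphi\in C_c^\infty(0,\infty)$, and let $i,a,j\in E$ with $j$ accessible from $a$. Then, for some $h_0>0$,*

$$
\sup_{0<h\le h_0}\ \sup_{t\ge0}\,\big|(\psi_{h,ia}*\varphi*\mu_{K,j})(t)\big|<\infty . \tag{14}
$$

For the main result, set

$$
\kappa=\kappa_q+\kappa_\lambda,\qquad v=v_q+v_\lambda,\qquad \Psi(t)=\|\psi([0,t])\| .
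$$

**Theorem 4.2.** *Assume (A1)–(A3). There exist $h_0>0$ and $C<\infty$, depending only on $Q$ and $L$, such that for $0<h\le h_0$,*

$$
\sup_{t_m\le T}\|K(t_m)-K_h(m)\|\le C\,\omega_K(h;T)\qquad\text{for every }T\in(0,\infty], \tag{15}
$$

*and*

$$
\sup_{m\ge0}\|K(t_m)-K_h(m)\|\le C\,\kappa(h)\,v(h). \tag{16}
$$

*In particular, the left-hand side of (16) is $\mathcal O(h^2)$ if $q$ and $\lambda$ have densities of bounded variation on $[0,\infty)$.*

*If only (A1) and (A2) are assumed, there exist $h_0$ and $C$, depending only on $Q$ and $L$, such that*

$$
\|K(t_m)-K_h(m)\|\le C\,v(h)\big(\kappa(h)+h\Psi(t_m)\big),\qquad m\ge0,\quad 0<h\le h_0. \tag{17}
$$

Proposition 4.1 and Theorem 4.2 are proved in Appendix C.

Up to equivalence of matrix norms, (15) is the first estimate of Kordalis and Trevezas (2026, Theorem 4.1) with a constant independent of $T$.

Their second-order assertion follows from (17) under weaker hypotheses. Suppose that $Q$ and $L$ are absolutely continuous on $[0,T]$, with derivatives of bounded variation there. Replacing them by $Q(\cdot\wedge T)$ and $L(\cdot\wedge T)$ changes neither $K$ nor $K_h$ up to time $T$. The new data satisfy (A1), (A2) and $v(h)=\mathcal O(h)$, so the error on $[0,T]$ is $\mathcal O(h^2)$. Under their assumptions, both $Q$ and $L=K-Q\star K$ belong to $C^2([0,T])$, so this argument applies.

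### 4.2. Transition and first-entrance probabilities

Let $p$ be stochastic and let $\overline H=\operatorname{diag}(1-H_i)$. For a target set $\mathcal D$ with complement $\mathcal C$, the transition function and the first-entrance kernel solve

$$
P=\overline H+Q\star P,\qquad G=Q_{\mathcal C\mathcal D}+Q_{\mathcal C\mathcal C}\star G .
$$

Denote their mean-value approximations by $P_h$ and $G_h$.

**Corollary 4.3.** *Assume only (A1). For all sufficiently small $h$,*

$$
\sup_{m\ge0}\big(\|P(t_m)-P_h(m)\|+\|G(t_m)-G_h(m)\|\big)\le C\,\kappa_q(h)\,v_q(h). \tag{18}
$$

*The right-hand side has the following behaviour.*

*(a) It tends to zero if $Q$ is continuous.*

*(b) It is $\mathcal O(h^2)$ if all sojourn laws have densities of bounded variation.*

*(c) It is $\mathcal O(h^{2\alpha})$ if all sojourn laws are Gamma or Weibull and the smallest shape parameter is $\alpha<1$.*

*Proof.* For $L=\overline H$, condition (A3) holds with $f_i$ equal to the $i$th unit row vector. Moreover, $\kappa_\lambda\le\kappa_q$ and $v_\lambda\le v_q$.

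For $G$, every recurrent class of $Q_{\mathcal C\mathcal C}$ is a recurrent class of $Q$, and the corresponding rows of $Q_{\mathcal C\mathcal D}$ vanish. Thus (A1)–(A3) hold in both cases, and (16) gives (18).

If $Q$ is continuous, it is uniformly continuous, so $\kappa_q(h)\to0$. Densities of bounded variation give $v_q(h)=\mathcal O(h)$. Gamma and Weibull densities with shape at least one are of bounded variation. For shape $\alpha'<1$, the density $f$ is decreasing, and

$$
\|f(\cdot-y)-f\|_{L^1(\mathbb R)}=2\int_0^yf=\mathcal O(y^{\alpha'}).
$$

The stated rates follow from $\kappa_q\le v_q$. ∎

Availability and reliability are affine functions of $P$ and $G$, so they obey the same bounds. Part (b) covers every bounded unimodal density, including Lognormal and uniform densities and Pareto densities of any index.

For the Markov renewal function, take $L\equiv I_s$, so that $\|K(t)\|=\Psi(t)\ge1$. Under (A1), estimate (17) then bounds the *relative* error by $C\kappa_q(h)v_q(h)$ on the entire grid.

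The method also applies to the discrete-chain approximation considered by Wu et al. (2021), in which every sojourn time is rounded upward:

$$
K_h^+(m)=L(t_m)+\sum_{\ell=1}^m\Delta Q(\ell)K_h^+(m-\ell).
$$

**Proposition 4.4.** *Under (A1)–(A3), for all sufficiently small $h$,*

$$
\sup_{m\ge0}\|K(t_m)-K_h^+(m)\|\le C\kappa(h).
$$

*This is $\mathcal O(h)$ when $q$ and $\lambda$ have bounded densities.*

The proof is at the end of Appendix C.

## 5. Sharpness of the rates and role of the hypotheses

### 5.1. The exponents

Consider two alternating states with a common sojourn distribution function $F$. The difference $K=P_{11}-P_{12}$ satisfies $K=1-F-F\star K$. The difference $K_h=P_{h,11}-P_{h,12}$ satisfies (2) with $L=1-F$ and with $\Delta Q$ replaced by $-\Delta F$.

If $F(t)=1-e^{-t}$, then $K(t)=e^{-2t}$. Subtracting $e^{-h}$ times the $m$th discrete equation from the next one gives

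$$
K_h(m)=\Big(\frac{3e^{-h}-1}{3-e^{-h}}\Big)^m=\exp\Big(-t_m\big(2+\tfrac12h^2+\mathcal O(h^4)\big)\Big).
$$

At $t_m=1$, the error is asymptotic to $e^{-2}h^2/2$. The exponent in Corollary 4.3(b) is therefore exact.

Now let $F$ be the Gamma distribution function with shape $\alpha<1$ and unit scale. Then

$$
K(h)=1-2F(h)+2[F\star F](h)+\mathcal O(F(h)^3),\qquad
K_h(1)=\frac{1-3F(h)/2}{1+F(h)/2}.
$$

It follows that

$$
K(h)-K_h(1)\sim\Big(\frac2{\Gamma(1+2\alpha)}-\frac1{\Gamma(1+\alpha)^2}\Big)h^{2\alpha}.
$$

The coefficient is positive, since $\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$ is strictly increasing in $\alpha$ and equals $2$ at $\alpha=1$. The exponent in Corollary 4.3(c) is thus also exact.

### 5.2. The hypotheses

Condition (A1) cannot be omitted from (15). Take $s=1$, $q=\delta_1$ and $L(t)=\max\{0,\min(t,1-t)\}$. Then (A2) and (A3) hold, $K(t)=\operatorname{dist}(t,\mathbb Z)$, and $\omega_K(h;\infty)\le h$.

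For $h=1/n$ with $n$ even, the kernel $q_h=(\delta_{1-h}+\delta_1)/2$ is aperiodic on the grid. By the discrete renewal theorem (Erdős et al., 1949), $\psi_h(\{t_m\})$ converges as $m\to\infty$, and hence so does $K_h(m)=(\psi_h*L)(t_m)$. Since $K(t_m)$ takes the values $0$ and $1/2$ infinitely often, the uniform error is at least $1/4$.

Without (A3), the growth allowed in (17) does occur. For $s=1$, $Q(t)=1-e^{-t}$ and $L\equiv1$, the subtraction used in Section 5.1 gives

$$
K(t)=\Psi(t)=1+t,\qquad K_h(m)=1+2m\tanh(h/2).
$$

The error equals $t_m(h^2/12+\mathcal O(h^4))$.

In that example the solution is unbounded. Uniform convergence can also fail for a bounded solution, even when the forcing term is dominated by the survival function.

**Proposition 5.1.** *There exist a scalar probability kernel $Q$ and a nonincreasing function $L$, with $0\le L\le1-Q$, such that $q$ and $\lambda$ have densities of bounded variation, $0\le K\le1$, and*

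$$
\sup_{m\ge0}|K(t_m)-K_h(m)|\ge1\qquad\text{for every }h\in\{1,\tfrac12,\tfrac13,\ldots\}.
$$

The construction is in Appendix D.

## 6. Discussion

For a fixed finite-state model with sojourn densities of bounded variation, a step of order $\varepsilon^{1/2}$ gives accuracy $\varepsilon$ for transition and first-entrance probabilities at all grid times. Thus $N=\mathcal O(1+T\varepsilon^{-1/2})$ points suffice on $[0,T]$. The Newton–FFT inversion of Kordalis and Trevezas (2026, Proposition 2.4) computes these values in $\mathcal O(s^2N\log N+s^3N)$ arithmetic operations.

Proposition 5.1 shows that this uniformity does not follow from boundedness and local regularity alone. Rounding produces a drift in time that accumulates over many transitions. A functional that records the position within the current sojourn can detect this drift, whereas its effect on the law of the current state remains uniformly small.

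The constants in Theorem 4.2 depend on the model and have not been made explicit. Only the constant in (6) is directly computable. All estimates concern exact arithmetic and finite state spaces.

## Appendix A. Local estimates

Let $(J_n,S_n)$ be a Markov renewal process with kernel $Q$, with $S_0=0$ and sojourn times $X_n=S_n-S_{n-1}$. Missing mass in a row of $p$ corresponds to an infinite sojourn, at which the process stops. Round the finite sojourn times independently, as described after (3), and let $S_n^h$ be the resulting partial sums. Then

$$
\psi_{h,ij}(\cdot)=\sum_{n\ge0}\mathbb P_i(J_n=j,\ S_n^h\in\cdot).
$$

**Proof of Proposition 2.1.** The intervals $[S_n^h,S_n^h+\min(X_{n+1}^h,T))$ are disjoint. Those starting in $[t,t+T]$ lie in $[t,t+2T]$. Hence

$$
\sum_n\mathbf 1_{\{S_n^h\in[t,t+T]\}}\min(X_{n+1}^h,T)\le2T .
$$

Rounding is upward with probability $1/2$. Given the past up to the $n$th transition, the expectation of $\min(X_{n+1}^h,T)$ is therefore at least

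$$
\frac12\int_0^T(1-H_{J_n}(x))\,dx\ge\frac T{2\gamma(T)}.
$$

Taking expectations proves the bound for $\psi_h$. Without rounding, the factor $1/2$ is absent, which gives the bound for $\psi$. Since $\psi_h$ is nonnegative, (6) follows from (4). ∎

**Proof of Proposition 2.2.** For a finite measure $\mu$ on $(0,\infty)$, let $\bar\mu$ be obtained by spreading the mass of each cell uniformly over that cell. For scalar $\mu$, we claim that

$$
\|\mu-\bar\mu\|_V\le2v_\mu(h). \tag{A.1}
$$

Let $w(x,x')$ be the indicator that $x$ and $x'$ lie in the same cell. For a Borel function $f$ with $|f|\le1$,

$$
\begin{aligned}
\int f\,d(\mu-\bar\mu)
&=\frac1h\int_{-h}^h\int w(x,x+y)\,[f(x)-f(x+y)]\,\mu(dx)\,dy\\
&=\frac1h\int_{-h}^h\int w(x,x-y)f(x)\,(\mu-\delta_y*\mu)(dx)\,dy .
\end{aligned}
$$

The second line is obtained by replacing $y$ with $-y$ in the first term and translating $x$ in the second. This proves (A.1).

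For (a), apply in (8) the decomposition

$$
q(dx)\nu(dy)=(q-\bar q)(dx)\,\nu(dy)+\bar q(dx)\,(\nu-\bar\nu)(dy)+\bar q(dx)\,\bar\nu(dy).
$$

The last term contributes zero, because the line $x+y=t_m$ bisects each square $\mathcal I_\ell\times\mathcal I_{m+1-\ell}$. Thus, entrywise,

$$
|\mathcal T_h\nu(m)|\le\frac12\sum_{\ell=1}^m\Big[|q-\bar q|(\mathcal I_\ell)\,|\nu|(\mathcal I_{m+1-\ell})+q(\mathcal I_\ell)\,|\nu-\bar\nu|(\mathcal I_{m+1-\ell})\Big].
$$

Bounding the cell masses of $|\nu|$ and $q$ by $\kappa_\nu$ and $\kappa_q$, and using (A.1), gives the first inequality in (9). Summing over $m$ instead gives the second.

For (b), integrate first in $x$ in (8). This yields $\mathcal T_h(u\,dx)(m)=(D*u)(t_m)$, where

$$
D(x)=q((t_{\ell-1},x])-\tfrac12\Delta Q(\ell),\qquad x\in\mathcal I_\ell.
$$

On $\mathcal I_\ell$, define

$$
D_0(x)=(q-\bar q)((t_{\ell-1},x]),\qquad D_1(x)=-\frac{(x-t_{\ell-1})(t_\ell-x)}{2h}\,\Delta Q(\ell).
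$$

Then $D=D_0+D_1'$ almost everywhere, and $D_1$ vanishes at the grid points. Integration by parts gives (10). Finally,

$$
\int|D_{0,ij}|\le h\|q_{ij}-\bar q_{ij}\|_V\le2hv_q(h),\qquad \int|D_{1,ij}|=\frac{h^2p_{ij}}{12}.
$$

Both entries vanish when $p_{ij}=0$. ∎

## Appendix B. Transform estimates

Integrability of $\operatorname{Re}(1/\Phi)$ is a classical tool of renewal theory; see Feller and Orey (1961). We use it through the Poisson formula. If $f$ is harmonic in the right half-plane and bounded on $\{\operatorname{Re}z\ge\sigma\}$, then

$$
f(\sigma+\eta)=\frac1\pi\int_{\mathbb R}\frac{\eta\,f(\sigma+\mathrm i\theta)}{\eta^2+\theta^2}\,d\theta,\qquad \eta>0. \tag{B.1}
$$

**Proof of Proposition 3.1.** We have $\Phi(\sigma)/|\Phi(z)|^2\le\operatorname{Re}(1/\Phi(z))$. By (B.1) with $\eta=1$, the first integral in (12) is at most

$$
\frac\pi{\Phi(\sigma+1)}\le\frac\pi{\Phi(\theta_0)}\le\frac\pi{c\theta_0}.
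$$

For the second integral, fix $\sigma$ and consider the compact sets

$$
A_y=\{\theta\in[-\theta_0,\theta_0]:\ |\Phi(\sigma+\mathrm i\theta)|\le y\},\qquad y>0 .
$$

They are empty for $y<\Phi(\sigma)$. Suppose that $A_y\neq\emptyset$, and put $\eta=\max_{\theta\in A_y}|\sigma+\mathrm i\theta|$.

*Step 1: the size of $M$ on $A_y$.* Let $z=\sigma+\mathrm i\theta$ with $\theta\in A_y$. By conjugation, we may assume $\theta\ge0$. Put $w=1-e^{-zY}$. Since $|1-w|\le1$, we have $|w|^2\le2\operatorname{Re}w$.

The imaginary part $\operatorname{Im}w=e^{-\sigma Y}\sin(\theta Y)$ can be negative only when $\eta Y>\pi$. Therefore

$$
|w|\le\operatorname{Re}w+\operatorname{Im}w+2|w|\mathbf 1_{\{\eta Y>\pi\}} .
$$

Taking expectations and applying the Cauchy–Schwarz inequality gives

$$
M(z)\le\sqrt2\,|\Phi(z)|+2\sqrt{2|\Phi(z)|\,\mathbb P(\eta Y>\pi)} .
$$

Furthermore,

$$
|\Phi(z)|\le\mathbb E\min(2,\eta Y)\le3\Phi(\eta),\qquad
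\mathbb P(\eta Y>\pi)\le\frac{\Phi(\eta)}{1-e^{-\pi}}\le\frac98\Phi(\eta).
$$

Since $\sqrt6+3\le6$, we obtain

$$
M(\sigma+\mathrm i\theta)\le6\sqrt{y\Phi(\eta)}\qquad(\theta\in A_y). \tag{B.2}
$$

At a point attaining the maximum that defines $\eta$, (11) and (B.2) give

$$
c\eta\le6\sqrt{y\Phi(\eta)} . \tag{B.3}
$$

*Step 2: the length of $A_y$.* The function $f=\operatorname{Re}\,(y+\Phi)^{-1}$ is positive, bounded and harmonic. For $\theta\in A_y$, we have $f(\sigma+\mathrm i\theta)\ge1/(4y)$ and $|\theta|\le\eta$. Writing $|A_y|$ for Lebesgue measure, (B.1) yields

$$
\frac{|A_y|}{8\pi\eta y}\le f(\sigma+\eta)\le\frac1{\Phi(\eta)} . \tag{B.4}
$$

*Step 3: integration over the levels.* When (B.2)–(B.4) are combined, the quantity $\Phi(\eta)$ cancels:

$$
\int_{A_y}M(\sigma+\mathrm i\theta)\,d\theta\le\frac{8\pi\eta y}{\Phi(\eta)}\cdot6\sqrt{y\Phi(\eta)}\le\frac{288\pi}c\,y^2 .
$$

Using $x^{-3}=3\int_x^\infty y^{-4}\,dy$ and Tonelli's theorem, we conclude that

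$$
\int_{-\theta_0}^{\theta_0}\frac{M}{|\Phi|^3}\,d\theta
=3\int_{\Phi(\sigma)}^\infty y^{-4}\int_{A_y}M\,d\theta\,dy
\le\frac{864\pi}{c\,\Phi(\sigma)} .
$$

This is the second inequality in (12). ∎

**Proof of Proposition 3.2.** Let $\Phi_h$ and $M_h$ be the functions associated with $Y_h$. Since $|M-M_h|\le c_0h|z|$, the restriction on $h$ gives

$$
\tfrac12M\le M_h\le\tfrac32M\quad\text{on }\Omega .
$$

Thus $Y_h$ satisfies (11) with constant $c/2$, and $\frac12\Phi(\sigma)\le\Phi_h(\sigma)\le\frac32\Phi(\sigma)$ for $\sigma\le\theta_0$.

The inequality $xe^{-x}\le1-e^{-x}$ gives

$$
\sigma|\partial_z\Phi(z)|\le\Phi(\sigma),\qquad \sigma|\partial_z\Phi_h(z)|\le\Phi_h(\sigma).
$$

Let $f_Y$ be the density of the absolutely continuous part of the law of $Y$. Since $1-r\cos x\ge(1-\cos x)/2$ for $0\le r\le1$,

$$
\operatorname{Re}\Phi(\sigma+\mathrm i\theta)\ge\frac12\int(1-\cos\theta x)f_Y(x)\,dx .
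$$

The right-hand side is continuous and is positive for $\theta\ne0$. By the Riemann–Lebesgue lemma, it has a positive limit at infinity. Hence $|\Phi|$ is bounded below on $\{|\theta|\ge\theta_0\}$, uniformly in $\sigma$. No such bound is needed for $\Phi_h$.

The function $W=U_h*U*\chi$ is continuous on $\mathbb R$. Its Laplace transform converges absolutely for $\sigma>0$ and equals $\widehat\chi/(\Phi\Phi_h)$. For $\sigma\le\theta_0$, differentiation and (13) give

$$
\sigma|\partial_z\widehat W|\le C\Phi(\sigma)\Big[\frac1{(1+\theta^2)|\Phi\Phi_h|}+\frac{|\widehat\chi|}{|\Phi|^2|\Phi_h|}+\frac{|\widehat\chi|}{|\Phi||\Phi_h|^2}\Big].
$$

For $|\theta|>\theta_0$, use the decay of $\widehat\chi$ and the lower bound for $|\Phi|$. For $|\theta|\le\theta_0$, use $|\widehat\chi|\le CM\le2CM_h$ and the inequality $x^2y+xy^2\le x^3+y^3$ for $x,y\ge0$. The bracket is then at most

$$
\frac C{1+\theta^2}\Big(\frac1{|\Phi|^2}+\frac1{|\Phi_h|^2}\Big)
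+C\,\mathbf 1_{\{|\theta|\le\theta_0\}}\Big(\frac M{|\Phi|^3}+\frac{M_h}{|\Phi_h|^3}\Big).
$$

Proposition 3.1, applied separately to $Y$ and $Y_h$, now gives

$$
\sigma\int_{\mathbb R}|\partial_z\widehat W(\sigma+\mathrm i\theta)|\,d\theta\le C,\qquad0<\sigma\le\theta_0 .
$$

Fourier inversion for the continuous integrable function $te^{-\sigma t}W(t)$ yields $\sigma te^{-\sigma t}|W(t)|\le C$. For $t\ge1/\theta_0$, the choice $\sigma=1/t$ proves the required bound.

For $t<1/\theta_0$, it suffices to note that $\chi$ is bounded and that

$$
U([0,1/\theta_0])\le\frac e{\Phi(\theta_0)},\qquad U_h([0,1/\theta_0])\le\frac e{\Phi_h(\theta_0)}\le\frac{2e}{\Phi(\theta_0)}.
$$

This completes the proof. ∎

## Appendix C. Markov renewal error bounds

We shall use the following consequence of (5). If $\varphi$ is bounded and compactly supported, then $\varphi*\psi_{ij}$ and $\varphi*\psi_{h,ij}$ are bounded, uniformly in $h$. Under (A2), $\varphi*\mu_K$ is bounded as well.

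**Proof of Proposition 4.1.** If $a$ is transient, the total mass of $\psi_{h,ia}$ is $\sum_n(p^n)_{ia}$. This is finite and independent of $h$, so (14) follows from boundedness of $\varphi*\mu_{K,j}$.

Let $a$ belong to a recurrent class $\mathcal R$. Then $j\in\mathcal R$.

*Step 1: regeneration.* Start the process at $a$, and let $N=\min\{n\ge1:J_n=a\}$. Set $Y=S_N$ and $Y_h=S_N^h$. Since $\mathcal R$ is finite, $\mathbb EN<\infty$, and

$$
\mathbb E|Y-Y_h|\le h\,\mathbb EN .
$$

The corresponding renewal measures are $U=\psi_{aa}$ and $U_h=\psi_{h,aa}$.

Decomposing at the visits to $a$ gives, for $r\in\mathcal R$,

$$
\psi_{h,ia}=F^h_{i}*U_h,\qquad \psi_{jr}=V_{jr}+F_j*U*V'_r .
$$

Here $F_i^h$ and $F_j$ are the possibly defective laws of the rounded and the exact time of the first visit to $a$, counting a visit at step zero. The measure $V_{jr}$ counts the expected entrances to $r$ before that visit. The measure $V'_r$ counts those at steps $0,\ldots,N-1$ of a cycle. Both are finite.

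Since $\mu_{K,j}=\sum_{r\in\mathcal R}\psi_{jr}*\mu_{L,r}$, it remains to bound $U_h*U*\varphi*\mu_{L,r}$ for each $r\in\mathcal R$.

By (A3), $L_r(t)=\mu([0,t])+\widetilde L(t)$, where $\widetilde L$ is integrable and

$$
\mu=\int f_r(x)(\delta_0-\delta_x)\,dH_r(x).
$$

Consequently,

$$
\varphi*\mu_{L,r}=\varphi'*L_r=\varphi*\mu+\varphi'*\widetilde L .
$$

It is therefore enough to verify the hypotheses of Proposition 3.2 for $\chi=\varphi'$ and for $\chi=\varphi*\mu$.

*Step 2: comparison of one sojourn with a cycle.* Let $r,r'\in\mathcal R$ with $p_{rr'}>0$. There is a path of positive probability from $a$ to $a$ that contains the step $r\to r'$ and has no intermediate visit to $a$. To obtain one, join a shortest path from $a$ to $r$, this step, and a shortest path from $r'$ to $a$.

Given that the embedded chain follows this path, $Y=X+X'$, where $X$ has law $q_{rr'}/p_{rr'}$ and is independent of $X'\ge0$. Choosing the step supplied by (A1) shows that the law of $Y$ has a nonzero absolutely continuous part.

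For any such step and $\operatorname{Re}z>0$,

$$
|1-e^{-zX}|\le|1-e^{-zY}|+|z|X' .
$$

Take expectations on the event that the path is followed and $X'\le x_1$, where $x_1$ is large enough for this event to have positive probability. The conditional law of $X$ on this event is still $q_{rr'}/p_{rr'}$. Summing over $r'$ and using (11), we obtain

$$
\int|1-e^{-zx}|\,dH_r(x)\le C(M(z)+|z|)\le CM(z),\qquad z\in\Omega . \tag{C.1}
$$

*Step 3: verification of (13).* The Laplace transform of a function in $C_c^\infty(0,\infty)$ and its derivative are $\mathcal O((1+\theta^2)^{-1})$, uniformly for $0<\sigma\le1$. Also, (11) gives $c\sigma\le\Phi(\sigma)$ for $\sigma\le\theta_0$.

For $\chi=\varphi'$, we have $\widehat\chi=z\widehat\varphi$. Thus (13) follows from these observations and (11).

For $\chi=\varphi*\mu$, we have $\widehat\chi=\widehat\varphi\,\widehat\mu$, where

$$
\widehat\mu(z)=\int f_r(x)(1-e^{-zx})\,dH_r(x).
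$$

This function is bounded, and (C.1) gives $|\widehat\mu|\le CM$ on $\Omega$. Applying (C.1) at the real point $\sigma$ gives

$$
\sigma|\partial_z\widehat\mu(z)|\le C\int\sigma xe^{-\sigma x}\,dH_r(x)\le C\int(1-e^{-\sigma x})\,dH_r(x)\le C\Phi(\sigma).
$$

Hence (13) holds in this case too, and Proposition 3.2 proves (14). ∎

**Proof of Theorem 4.2.** The columns of $L$ may be treated separately, so let $d=1$. The rule is exact when $q=0$. Assume $q\ne0$ and $h\le1$, and abbreviate $\kappa(h)$ and $v(h)$ to $\kappa$ and $v$. Then $h\le C\kappa$ and $\kappa\le v\le C$.

*Step 1: splitting the resolvents.* Let $p^{\mathrm{sing}}$ be the matrix of total masses of the singular parts of the $q_{ij}$. Its spectral radius is less than one. Otherwise this substochastic matrix would be stochastic on some nonempty set of states. That set would contain a recurrent class with only singular transitions, contrary to (A1).

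Approximate the densities of the absolutely continuous parts of the $q_{ij}$ in $L^1$ by functions $g_{ij}\in C_c^\infty(0,\infty)$, taking $g_{ij}=0$ when $p_{ij}=0$. Put $b=q-g\,dx$. By continuity of the spectral radius, the approximation can be chosen so that $|b|(\mathbb R)$ has spectral radius less than one.

Let $b_h$ and $g_h$ be obtained from $b$ and $g\,dx$ by (3). Since $|b_h|(\mathbb R)\le|b|(\mathbb R)$ entrywise, the measures

$$
\rho=\sum_{n\ge0}b^{(n)},\qquad \rho^h=\sum_{n\ge0}b_h^{(n)}
$$

satisfy $\|\rho\|_V+\|\rho^h\|_V\le C$. The resolvent identities are

$$
\psi=\rho+\rho*(g\,dx)*\psi,\qquad \psi_h=\rho^h+\psi_h*g_h*\rho^h . \tag{C.2}
$$

The first identity gives

$$
\mu_K=L(0)\delta_0+\nu+u\,dx,\qquad \nu=\rho*(bL(0)+\lambda),\qquad u=\rho*g*\mu_K .
$$

The measure $\nu$ is finite and is concentrated on $(0,\infty)$. By (7) and the smoothness of $g$, we have $\kappa_\nu\le C\kappa$ and $v_\nu\le Cv$. The function $u$ is smooth and vanishes on $(-\infty,0]$. Both $u$ and $u'=\rho*g'*\mu_K$ are bounded.

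Write $\tau_h=\tau^{[1]}+\tau^{[2]}$, where $\tau^{[1]}=\mathcal T_h\nu$ and $\tau^{[2]}=\mathcal T_h(u\,dx)$. Proposition 2.2 yields

$$
\sup_m\|\tau^{[1]}(m)\|\le C\kappa v,\qquad
\sum_m\|\tau^{[1]}(m)\|\le Cv,\qquad
\sup_m\|\tau^{[2]}(m)\|\le Chv. \tag{C.3}
$$

*Step 2: propagation of $\tau^{[1]}$.* The atoms of $g_h$ are $\mathcal O(h)$ and lie in a fixed bounded interval. By (5), every atom of $\psi_h*g_h$ has norm at most $Ch$. The second identity in (C.2) and the summed estimate in (C.3) therefore give

$$
\|(\psi_h*\tau^{[1]})(m)\|\le C\max_{n\le m}\|\tau^{[1]}(n)\|+Chv . \tag{C.4}
$$

*Step 3: propagation of $\tau^{[2]}$.* By (10),

$$
(\psi_h*\tau^{[2]})(m)=(\psi_h*D_0*\rho*g*\mu_K)(t_m)+(\psi_h*D_1*\rho*g'*\mu_K)(t_m).
$$

Scalar convolutions commute. Hence the $i$th component of the first term is

$$
\sum_{a,r,r',j}\Big[(D_{0,ar}*\rho_{rr'})*(\psi_{h,ia}*g_{r'j}*\mu_{K,j})\Big](t_m).
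$$

The second term has the same form, with $D_1$ and $g'$.

A summand vanishes unless $j$ is accessible from $a$, because the entries of $D_0$, $D_1$, $b$ and $g$ vanish wherever those of $p$ do. In each remaining summand, the first factor has $L^1$ norm at most $Chv$. Under (A3), the second factor is uniformly bounded for small $h$, by Proposition 4.1. Thus

$$
\sup_m\|(\psi_h*\tau^{[2]})(m)\|\le Chv . \tag{C.5}
$$

Without (A3), the second factor is bounded on $[0,t_m]$ by $C|\mu_{K,j}|([0,t_m])\le C\Psi(t_m)$. In that case, the bound at index $m$ becomes $Chv\Psi(t_m)$.

*Step 4: conclusion.* Equations (4) and (C.3)–(C.5) prove (16). The alternative bound in Step 3 proves (17). Densities of bounded variation give $\kappa\le v\le Ch$, and hence order two.

To prove (15), write $\tau^{[1]}=\tau_h-\tau^{[2]}$ in (C.4). Using (4), (C.3) and (C.5), we find

$$
\sup_{t_m\le T}\|e_h(m)\|\le C\big(\omega_K(h;T)+h\big). \tag{C.6}
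$$

If $K$ is constant, the error vanishes by (4). Otherwise, fix $T_0$ with $K(T_0)\ne K(0)$, and take $h_0\le T_0$. Then

$$
\|K(T_0)-K(0)\|\le\frac{2T_0}h\,\omega_K(h;T_0).
$$

For $T\ge T_0$, this absorbs the term $h$ in (C.6). For $T<T_0$, estimate (6) gives (15) with constant $4\gamma(T_0)$. ∎

**Proof of Proposition 4.4.** Replace (3) by $\mu_h=\sum_\ell\mu(\mathcal I_\ell)\delta_{t_\ell}$, and delete the term $-1/2$ from (8). The error of $K_h^+$ is then again $\psi_h*\mathcal T_h\mu_K$.

The proof of (5) uses only that rounding is upward with probability at least $1/2$. The proof of Proposition 4.1 uses, in addition, only that $|X-X^h|\le h$. Both statements therefore remain valid, as does the splitting (C.2).

Directly from the modified definition of $\mathcal T_h$,

$$
\sup_m\|\mathcal T_h\nu(m)\|\le C\kappa_q(h),\qquad \sum_m\|\mathcal T_h\nu(m)\|\le C .
$$

Formula (10) holds with $D_1=0$ and $D_0(x)=q((t_{\ell-1},x])$ on $\mathcal I_\ell$, and $\int\|D_0\|\le Ch$. Steps 2 and 3 above now bound the error by $C(\kappa(h)+h)$. This is at most $C\kappa(h)$ when $q\ne0$, and the approximation is exact when $q=0$. ∎

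## Appendix D. Construction of the counterexample

**Proof of Proposition 5.1.** Let the $\xi_n$ be independent standard exponential variables. Independently of them, let the types $\iota_n\in\{1,2,\ldots\}$ be independent, with $\mathbb P(\iota_n\ge k)=\pi_k$. We shall choose $1=\pi_1>\pi_2>\cdots\to0$ and even integers $w_k\ge2$. Set

$$
X_n=\xi_n+w_{\iota_n},\qquad Q(t)=\mathbb P(X_1\le t),\qquad L(t)=\mathbb P(\xi_1+w_{\iota_1}/2>t).
$$

The densities of $q$ and $-\lambda$ are mixtures of shifted exponential densities, so each has variation at most $2$. Clearly $0\le L\le1-Q$.

When $1/h$ is an integer, the rounded sojourn time is $X_n^h=\xi_n^h+w_{\iota_n}$, and

$$
\mathbb E\xi_n^h=\frac h2\coth\frac h2>1=\mathbb E\xi_n .
$$

In both the exact and the rounded process, mark the initial segment of length $\xi_n+w_{\iota_n}/2$ of the $n$th sojourn. This segment fits inside the rounded sojourn, since $\xi_n^h\ge\xi_n-1$. Then $K(t)=(\psi*L)(t)$ is the probability that $t$ is marked in the exact process, so $0\le K\le1$.

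Equation (2) can be written as

$$
K_h(m)=L(t_m)-\tfrac12\Delta Q(m+1)L(0)+(q_h*K_h)(m).
$$

Hence $K_h(m)\le(\psi_h*L)(t_m)$, which is the probability that $t_m$ is marked in the rounded process.

Suppose that $\pi_1,\ldots,\pi_k$ and $w_1,\ldots,w_{k-1}$ have been chosen. Call a sojourn *long* if its type is at least $k$, and let $n_r$ be the index of the $r$th long sojourn. Define

$$
B_r=\sum_{n<n_{r+1}}\big(\xi_n+w_{\iota_n}\mathbf 1_{\{\iota_n<k\}}\big),\qquad
B_r^h=\sum_{n\le n_r}\big(\xi_n^h+w_{\iota_n}\mathbf 1_{\{\iota_n<k\}}\big).
$$

Their joint law depends only on the parameters already chosen. By the strong law of large numbers, $B_r/r$ and $B_r^h/r$ converge to finite constants, and the second constant is strictly larger than the first. We now make three choices in order.

1. Choose $r\ge1$ and integers $y_h\ge0$ such that $\mathbb P(B_r\le y_h<B_r^h)\ge1-1/k$ for each $h\in\{1,\frac12,\ldots,\frac1k\}$.
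2. Choose an even $w_k\ge2$ such that $\mathbb P(B_r^h\le w_k/2-1)\ge1-1/k$ for the same values of $h$.
3. Put $\pi_{k+1}=\pi_k/(k(r+1))$. With probability at least $1-1/k$, the first $r+1$ long sojourns then all have type $k$.

Since $\pi_{k+1}\le\pi_k/2$, the induction defines a probability distribution of types.

Fix one of these steps $h$, and consider the grid point $t=rw_k+y_h$. The three events above occur together with probability at least $1-3/k$. Suppose that they do.

In the exact process, the $(r+1)$th long sojourn starts at time $rw_k+B_r\le t$. The time elapsed since then is at most $y_h<w_k/2$, so $t$ is marked.

In the rounded process, the $r$th long sojourn ends at time $rw_k+B_r^h>t$. Its unmarked final segment has length at least $w_k/2-1\ge B_r^h$. Thus $t$ lies in that segment and is not marked.

It follows that $K(t)-K_h(t/h)\ge1-6/k$. For each fixed $h\in\{1,\frac12,\frac13,\ldots\}$, letting $k\to\infty$ proves the assertion. ∎
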